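# Solvability of MAPF on Directed Graphs Is Polynomial for Every Fixed Number of Blanks

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvability of multi-agent pathfinding on directed graphs (diMAPF) is polynomial on strongly connected digraphs and NP-complete in general. The known hardness proof needs many unoccupied nodes, or *blanks*, whereas sliding puzzles and dense storage systems have very few. It is shown here that solvability on an arbitrary digraph with $n$ nodes and $b$ blanks can be decided in time $n^{O(b+1)}$, whether or not synchronous rotations are allowed in addition to simple moves. More generally, $b$ can be replaced by the largest number of agents that must cross a cut in a given topological order of the strongly connected components. Under the Exponential Time Hypothesis, the exponent cannot be improved to $o(b)$, even on acyclic digraphs.

## 1 Introduction

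In multi-agent pathfinding (MAPF), agents stand on distinct nodes of a graph and have to reach individual goals without colliding. On a directed graph, a blank may be available at a node only once, and the order in which agents use it then matters. Figure 1 gives an example.

```
               u1 ──> t1
             ↗ │
  s2 ──> s1    │
             ↘ ↓
               u2 ──> t2
```
*Figure 1: Agents x, y, z start on s1, s2, u1. The goal of z is u2.*

If $x$ heads for $t_2$ and $y$ for $t_1$, then $x$ passes through $u_2$, $z$ advances, and $y$ passes through $u_1$. If the two goals are exchanged, no plan exists: $z$ must advance to let $x$ through, and then it blocks $y$ forever.

Wilson (1974) characterized solvability on undirected graphs with one blank. Kornhauser et al. (1984) gave a polynomial test for any number of blanks, and Yu and Rus (2014) added synchronous rotations. For digraphs, Botea et al. (2018) solved the strongly biconnected case with at least two blanks. The strongly connected case is polynomial as well (Ardizzoni et al. 2022), also with rotations (Nebel 2024). In general, diMAPF is NP-hard (Nebel 2020), and it is in NP because the small solution hypothesis holds (Nebel 2023).

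The number of blanks in the hardness proof grows with the formula. This suggests a question that does not seem to have been asked: *is diMAPF still hard when almost all nodes are occupied?* Parameterized studies of related problems concern plans of bounded length (e.g., Cooper et al. 2021; Fioravantes et al. 2024). Exhaustive search does not help, since there are $n!/b!$ states.

We show that solvability is polynomial for every fixed $b$, with or without rotations. The exponent in fact depends only on a *width* $w\le b$, which is 0 on strongly connected digraphs. So the result also extends the polynomiality of that case. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor.

The starting point is Nebel's argument for membership in NP, which cuts a plan at the moments when an agent enters or leaves a strongly connected component. With $b$ blanks, a component sees at most $2b$ such events. However, the states at these moments cannot be guessed. Moreover, one arrival and one departure can push agents through every corridor of the component, which changes in many places which agents can be exchanged. The main observation is that a component can be divided into *cells* on which the permutation groups of all phases act independently. These cells can be ordered so that each event carries at most one agent across each boundary.

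Section 2 fixes notation. Section 3 reduces diMAPF to a problem about one component, Section 4 solves that problem, and Section 5 combines the two. Section 6 contains the lower bound.

## 2 Notation and Terminology

### 2.1 Graph Theory

Digraphs have no loops. The *underlying graph* ignores directions, and one of its edges is *two-way* if both arcs are present. A *block* of a connected graph is a maximal 2-connected subgraph or a bridge. The *rooms* are the connected pieces left after deleting all bridges.

A *topological order* lists the strongly connected components $C_1,\dots,C_s$ so that no arc leads backward. *Cut* $j$ separates $C_1,\dots,C_j$ from the rest.

### 2.2 Permutation Groups

The *constituents* of a permutation group are its restrictions to its orbits. The group is their *direct product* if elements of the constituents can be chosen independently on the different orbits. A constituent is *2-transitive* if it can map any ordered pair of distinct points to any other.

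### 2.3 Multi-Agent Pathfinding

A *state* places agents on distinct nodes. A *simple move* takes one agent along an arc to a blank. A *rotation* advances all agents on a fully occupied directed cycle by one node, and it is a *swap* if the cycle has two nodes. Our results hold in each of three *movement models*:

- simple moves only;
- simple moves and rotations other than swaps;
- simple moves and all rotations.

An instance consists of a digraph with $n\ge2$ nodes, an initial state $I$, and a goal state $T$. DiMAPF asks whether some plan leads from $I$ to $T$.

The *width* $w$ of a topological order is the maximum, over all cuts, of the number of agents that start before the cut and have their goal behind it. If no agent has to cross a cut backward, which we may assume, then the part behind the cut initially has a blank for each of these agents. Hence $w\le b$.

The following facts are known. We write $S-x$ for the state $S$ without agent $x$.

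**Proposition 1.** *Let $C$ be strongly connected with underlying graph $G$.*

*(a) Reachability of states is an equivalence relation $\sim$. In particular, an agent can be moved to a blank along any edge of $G$, in either direction.*

*(b) If $S\sim S'$, then $S-x\sim S'-x$.*

*(c) The agents in a connected subgraph of $G$ can be brought, in some order, onto any equally large set of its nodes, with all other agents ending where they were.*

*Proof.* Simple moves can be undone (Ardizzoni et al. 2022; Nebel 2023, Proposition 3), and a rotation is undone by repeating it. For (b), a rotation on a cycle that is no longer full can be carried out by simple moves. For (c), repeatedly shift agents along a path from an occupied node outside the set to a blank inside it. ∎

By (b), blanks can be treated as *virtual agents*, as in Nebel (2023).

## 3 DiMAPF Between Components

A *timetable* for a strongly connected digraph consists of an initial state, a final state, and a sequence of *events* "$x$ arrives at $p$" and "$x$ departs from $p$". An arrival requires that $x$ is absent and $p$ is blank. A departure requires that $x$ is on $p$. The timetable is *feasible* if movements can be inserted before, between, and after the events so that the initial state is turned into the final one.

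The following sweep is in the spirit of the disjoint-paths algorithm of Fortune et al. (1980) for acyclic digraphs.

**Lemma 2.** *Given a topological order of width $w$, diMAPF can be decided with $n^{O(w+1)}$ steps and feasibility tests for timetables with at most $2w$ events.*

*Proof.* A *transfer* is a pair of an agent and an arc between different components. Such arcs are used only by simple moves. An agent that crosses a cut cannot return, so a solution has at most $w$ transfers across each cut.

A *$j$-list* is a sequence of at most $w$ distinct transfers across cut $j$. For $j=0$ and $j=s$ it is empty. Call a $(j-1)$-list $\Lambda$ and a $j$-list $\Lambda'$ *compatible* if their union can be ordered as a sequence $M_j$ such that:

1. the transfers of $M_j$ across cuts $j-1$ and $j$ form the subsequences $\Lambda$ and $\Lambda'$, respectively;
2. the transfers of $M_j$ with an end in $C_j$, together with the parts of $I$ and $T$ in $C_j$, form a feasible timetable.

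A solution yields lists $\Lambda_0,\dots,\Lambda_s$ in which consecutive lists are compatible.

Conversely, suppose such lists are given. The transfers that $M_j$ shares with $M_1,\dots,M_{j-1}$ are exactly those of $\Lambda_{j-1}$, and $M_{j-1}$ orders them in the same way. Two linear orders that agree on their intersection have a common extension. By induction, all $M_j$ have one. Execute the transfers in that order. Before each transfer, let the two components involved follow their timetables up to this event, and at the end let all components finish. This is a solution.

There are $n^{O(w)}$ candidates for each $M_j$, so the lists can be found by dynamic programming over $j$. ∎

## 4 DiMAPF Inside a Component

Fix a strongly connected digraph $C$ with underlying graph $G$. Number its nodes $v_1,\dots,v_N$ in breadth-first order from a *root* $v_1$. Parents and tree paths refer to the breadth-first tree. Every prefix of this order induces a connected subgraph.

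### 4.1 Standard States and Their Groups

A state with $h$ blanks is *standard* if it occupies $V_h=\{v_{h+1},\dots,v_N\}$. Di Nezza et al. (2026) gather blanks around a node in a similar way. By Proposition 1(c), every state is equivalent to a standard one, which can be found in polynomial time.

Let $\Gamma_h$ be the group of permutations of $V_h$ produced by plans between standard states. The *entry* of a block is its node closest to the root.

**Lemma 3.** *The group $\Gamma_h$ is the direct product of its constituents. They are symmetric groups, except possibly when*

1. *$G$ is a cycle,*
2. *$h=1$ and rotations are not allowed, or*
3. *$h=0$ and rotations are allowed.*

*A constituent that is not symmetric is of one of two kinds.*

- *It is **circular**: it is generated by the cyclic shift of the occupied nodes of $G$ (case 1), of the non-entry nodes of a block that is a cycle (case 2), or of the nodes of a room that is a cycle (case 3).*
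- *It is 2-transitive, and it is alternating or has at most six points (cases 2 and 3, with $G$ not a cycle).*

*Proof.* **No rotations.** By Proposition 1(a), we may work in $G$. The case $h=0$ and the case of a cycle are clear.

For $h=1$, the group is the direct product of the groups of the blocks, each acting on its non-entry nodes. Wilson (1974) showed that the group of a 2-connected block other than a cycle is symmetric, alternating on at least four points, or a 3-transitive group on six points.

For $h\ge2$ and $G$ not a cycle, Kornhauser et al. (1984) showed that the group is the direct product of the symmetric groups on its orbits.

**Rotations without swaps, $h=0$.** Every rotation takes place inside a room, and every room is strongly connected. By Boesch and Tindell (1980), a strongly connected digraph with a bridgeless underlying graph stays strongly connected after a suitable deletion of one arc from each two-way edge. So a room that is a cycle has a circular group. For any other nontrivial room, apply Lemmas 8, 10 and 12 of Nebel (2023) to the resulting digraph. They say that its rotations generate a 2-transitive group, which contains the alternating group if there are at least seven nodes.

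**Rotations without swaps, $h\ge1$.** If $G$ is a cycle, no rotation is possible. Otherwise, call two agents *exchangeable* if they can trade places with all others ending where they were. This is an equivalence relation, and it does not change along a plan. We claim that any two agents in the same room $Q$ are exchangeable.

- Suppose $Q$ is not a cycle and has a blank. By 2-transitivity, rotations with virtual agents bring any agent and that blank to the ends of an arc. Make the move and undo the rotations. The agent and the blank have now traded places, and three such trades exchange two agents.
- Suppose $Q$ is full. Bring a blank to one node of $Q$, permute the agents on the other nodes, and send the blank back. The permutation can be arbitrary if $Q$ is not a cycle, and it can be the cyclic shift otherwise. Together with the rotations, these permutations generate the symmetric group on $Q$.
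- Suppose $Q$ is a cycle with a blank. Take a neighbor $p$ outside $Q$. Fill all but one blank of $Q\cup\{p\}$ with virtual agents, move the last blank to $p$, and use the previous case.

Dropping the rotations from a plan therefore changes the final occupant of each node only to an exchangeable agent. A plan of simple moves between standard states also replaces each occupant by an exchangeable one. For $h\ge2$, this is the result of Kornhauser et al. For $h=1$, it holds because 2-connected blocks lie inside rooms. So $\Gamma_h$ is the product of the symmetric groups on the classes of exchangeable agents.

**Swaps.** Without a two-way edge, swaps change nothing. With one, $\Gamma_0$ is symmetric. Indeed, either $C$ is a directed cycle with some backward arcs, which gives a full cycle and an adjacent transposition, or $\Gamma_0$ is 2-transitive (Nebel 2023, Lemma 10) and contains a transposition. By Proposition 1(b), every $\Gamma_h$ is then symmetric. ∎

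**Corollary 4.** *Generators of $\Gamma_h$ can be computed in polynomial time.*

*Proof.* Consider the cyclic shifts named in Lemma 3 and the permutations that move at most six nodes. They are polynomially many, and those in $\Gamma_h$ generate it. Membership of each is a diMAPF instance on a strongly connected digraph, which can be decided in polynomial time (Nebel 2024).[^1] ∎

[^1]: Lemma 3 and its proof also give this test in all three models. If a swap is possible, the group is symmetric. Otherwise, for $h\ge1$, the undirected tests of Kornhauser et al. and of Yu and Rus apply. For $h=0$, it remains to decide whether a room has a directed cycle of even length at least 4. Replace each two-way edge $uv$ by a new node $x$ and directed paths $u\to x$, $x\to v$, $v\to x$, $x\to u$ of lengths 1, 2, 1, 2. Then use the even-cycle algorithm of Robertson et al. (1999).

### 4.2 One Marked Agent

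Mark one agent and forget the names of the others. A *position* consists of the node of the marked agent and the set of blanks. An edge is *rotatable* if it belongs to a directed cycle on which rotation is allowed. A *step* either moves an agent along an edge to a blank, or lets the marked agent trade places with another agent across a rotatable edge.

Plans and steps connect the same positions. A rotation either leaves the position unchanged or acts as a trade. Conversely, to carry out a trade, advance all agents on the cycle by one node, or undo such an advance. Then restore the blanks on the rest of the cycle by Proposition 1(c).

For simple moves, the next lemma is due to Papadimitriou et al. (1994) and Wu and Grumbach (2010). Di Nezza et al. (2026) treat undirected graphs with rotations. We include a proof that covers all three models.

**Lemma 5.** *Whether the marked agent can reach a given node is decidable in polynomial time.*

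*Proof.* A position has the *view* $(u,u',c)$ if the marked agent is on $u$, the node $u'$ is a neighbor of $u$, and the component of $G-u$ containing $u'$ has $c$ blanks. Moves of unmarked agents change no view.

Draw an arrow from $(u,u',c)$ to $(u',u'',c')$ if a step of the marked agent from $u$ to $u'$ turns some position with the first view into one with the second. The total number of blanks is fixed here. The two components involved divide the nodes other than $u,u'$ into at most four sets. Only the numbers of blanks in these sets and on $u'$ matter, so the arrows can be computed in polynomial time.

An arrow can be followed from *every* position with its first view. Arrange the component containing $u'$ as in the witness and make the step. The result differs from that of the witness only in the other components of $G-u$. These have the same total number of blanks and lie in a single component of $G-u'$, so the second view is attained. A search along the arrows therefore decides the question. ∎

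The next lemma will provide the order on the cells.

**Lemma 6.** *Suppose the marked agent and all blanks lie in one component $K$ of $G-v$. If the marked agent can reach $v$, then it can reach $v$ with all blanks back in their original places.*

*Proof.* Let $O$ be the set of nodes outside $K\cup\{v\}$. By Proposition 1(c), it suffices to reach $v$ with no blank in $O$.

Let $\delta(u)$ be the distance from $u$ to $v$ in $G$. Call a position with the marked agent on $u\in K$ *rich* if the component of $G-u$ containing $v$ has at least $\delta(u)$ blanks. This component includes $O$. From a rich position without blanks in $O$ we are done: gather blanks on a shortest path to $v$, keeping $O$ full, and walk along the path.

Follow a sequence of steps toward $v$ until, for the first time, the position is rich or the marked agent is on $v$. If this is the initial position, we are done. Otherwise, the last step took the marked agent from some $u$ to some $u'$, starting in a position that was not rich.

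If $u'=v$, then $\delta(u)=1$. So $O$ had no blank before the step and has none after it.

If $u'\ne v$, let $P$ be a shortest path from $v$ to $\{u,u'\}$ without its last node. It has at least $\delta(u)-1$ nodes and is disjoint from $O$. The set $P\cup O$ is connected, contains $v$, and avoids $u$ and $u'$. It therefore has at most $\delta(u)-1$ blanks, both before and after the step. Move all of them onto $P$. The position stays rich, and $O$ has no blank. ∎

### 4.3 Cells

For $h<N$, let $\mathcal P_h$ be the partition of all nodes into the orbits of $\Gamma_h$, with $v_1,\dots,v_h$ added to the orbit of $v_{h+1}$. Let $\mathcal P_N$ have a single part. Fix $H\ge1$ and call the parts of $\mathcal P_H$ *cells*.

**Lemma 7.** *For $h\le H$, every orbit of $\Gamma_h$ lies inside a cell.*

*Proof.* It suffices to show that $\mathcal P_h$ refines $\mathcal P_{h+1}$, and we may assume $h+2\le N$. Let $Y$ be an orbit of $\Gamma_h$. By Lemma 3, its constituent can be applied while all other nodes are fixed.

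If $v_{h+1}\notin Y$, this constituent is contained in $\Gamma_{h+1}$ by Proposition 1(b). So $Y$ lies in an orbit of $\Gamma_{h+1}$.

Now let $v_{h+1}\in Y$, and let $y$ be another node of $Y$. We need an element of $\Gamma_{h+1}$ that takes $v_{h+2}$ to $y$.

- Suppose $v_{h+2}\notin Y$. Walk the agent on $v_{h+2}$ through the blanks to $v_{h+1}$. With a virtual agent on $v_{h+2}$, apply a permutation of $Y$ that takes $v_{h+1}$ to $y$. Then walk the new occupant of $v_{h+1}$ to $v_{h+2}$.
- Suppose $v_{h+2}\in Y$ and the constituent is 2-transitive. Use an element that fixes $v_{h+1}$ and takes $v_{h+2}$ to $y$, and delete the fixed agent.
- Suppose $v_{h+2}\in Y$ and the constituent is circular. Then $Y$ is the set of occupied nodes of a cycle of $G$. In case 2 of Lemma 3, this holds because $v_2\in Y$ makes the blank root the entry of the block. Once $v_{h+1}$ is blank, the remaining agents can be driven around this cycle. ∎

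**Lemma 8.** *Order the cells by their distance from the root in $G$, breaking ties arbitrarily. Then no node lies in an earlier cell than its parent.*

*Proof.* Let $z$ be the parent of $y$, and suppose they lie in different cells. The cell of the root comes first and contains $v_1,\dots,v_H$, so we may assume $z\in V_H$. Then $y\in V_H$ as well.

Consider a standard state with $H$ blanks. The tree path from $z$ to the root avoids $y$ and ends in a blank. So $z$ can be vacated, and the agent on $y$ can reach $z$. Hence every agent in the orbit of $y$ can reach $z$.

All blanks lie in the component $K$ of $G-z$ that contains the root. If the orbit of $y$ met $K$, Lemma 6 would put $z$ into this orbit. So the orbit avoids $K\cup\{z\}$. In particular, it does not contain $v_{H+1}$ and is therefore itself a cell. Since $z$ separates it from the root, all its nodes are farther from the root than $z$. ∎

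### 4.4 Timetables

Events can be expressed as operations on standard states. For $q\in V_h$, put $q_0=v_{h+1}$. Let $q_1,\dots,q_k$ be the nodes of $V_{h+1}$ on the tree path from the root to $q$, so that $q_k=q$, possibly with $k=0$.

The *removal at $q$* deletes the agent $x$ on $q_k$ and puts the agent from $q_j$ on $q_{j+1}$ for each $j<k$. It turns a standard state $S$ with $h$ blanks into one with $h+1$ blanks. The result is equivalent to $S-x$, because the agents can advance one after another, the last one walking from $q_0$ through the blanks to $q_1$. The *insertion at $q$* is the inverse operation.

Both operations are *admissible for $p$* if the agent on $q$ in a standard state with $h$ blanks can reach $p$. This can be tested by Lemma 5.

Consider a timetable with $m$ events. We reject it if a present agent arrives, an absent agent departs, or the capacity $N$ is exceeded. Let $h_i$ be the number of blanks after $i$ events. Let $\hat I$ and $\hat T$ be standard states equivalent to the initial and the final state.

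**Lemma 9.** *The timetable is feasible if and only if $\hat I$ can be turned into $\hat T$ by a sequence*

$$g_0,\ \sigma_1,\ g_1,\ \dots,\ \sigma_m,\ g_m,$$

*where $g_i\in\Gamma_{h_i}$, and $\sigma_i$ removes or inserts the agent of event $i$ and is admissible for the node of that event.*

*Proof.* Suppose $x$ departs from $p$ in state $S$. Choose a standard state $\hat S\sim S$, and let $q$ be the node of $x$ in it. The removal at $q$ is admissible for $p$. Its result is equivalent to $\hat S-x$, and hence to $S-x$ by Proposition 1(b).

Conversely, given an admissible removal of $x$ from $\hat S$, bring $x$ to $p$ and let it depart. The resulting state is again equivalent to $\hat S-x$.

Arrivals are the same with time reversed. Finally, two standard states are equivalent exactly if they differ by an element of the corresponding group. ∎

**Theorem 10.** *Feasibility of a timetable with $m$ events, at most $n$ nodes, and at most $n$ agents can be decided in time $n^{O(m+1)}$.*

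*Proof.* For $m=0$, this is the strongly connected case of diMAPF. Otherwise, form the cells for $H=\max_i h_i\ge1$ and order them as in Lemma 8. Try all of the at most $n^m$ admissible choices of nodes for $\sigma_1,\dots,\sigma_m$. It remains to find the $g_i$.

**Separating the cells.** A *boundary* separates an initial segment of the cells from the rest. By Lemma 8, the list $q_0,\dots,q_k$ of each $\sigma_i$ starts in the first cell and never returns to an earlier cell. So $\sigma_i$ carries at most one agent across each boundary. It also brings at most one agent into each cell and takes at most one out, counting the inserted or removed agent.

Label each boundary with the names of the agents carried across it, event by event. There are at most $n^m$ labels per boundary. The labels on the two sides of a cell $X$ must agree on agents carried past $X$. Together with the timetable, they prescribe who enters and who leaves $X$ at each event. Call them *good* if the restrictions of the $g_i$ to $X$ can be chosen to obey this prescription and to lead from $\hat I$ to $\hat T$ on $X$.

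By Lemmas 3 and 7, each $g_i$ preserves the cells and can be chosen independently on them. A solution thus gives labels that are good for every cell. Conversely, given such labels, induction over the events shows that the choices for the cells combine into a solution. Dynamic programming over the cells finds the labels, provided we can test goodness.

**Testing one cell.** Call the at most $2m$ agents that enter or leave $X$ *visitors*. The other agents of $X$ are *residents*.

Suppose first that $\Gamma_H$ contains all even permutations of $X\cap V_H$. Identify two arrangements of $X$ if they differ by an even permutation of the residents' names. Renaming commutes with all operations, so the operations act on these classes. In each phase there are at most $2(n+1)^{2m}$ classes, given by the places of the visitors and one parity bit. Search them phase by phase, using the generators from Corollary 4.

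If the search ends in the class of $\hat T$, the arrangement reached is wrong only by an even permutation of residents. All residents are in $X\cap V_H$ during a phase with $h_i=H$. The error can be cancelled in that phase without affecting any visitor. So the search decides goodness.

Otherwise, Lemma 3 and $H\ge1$ leave two possibilities. Either $G$ is a cycle on which no swap is possible, or $H=1$ and rotations are not allowed. In both cases, every $\Gamma_{h_i}$ restricted to $X$ has at most $\max(n,720)$ elements, and we try all sequences of them.

Each test takes time $n^{O(m+1)}$, and so does the whole procedure. ∎

## 5 DiMAPF: The General Case

Lemma 2 and Theorem 10 give the main result.

**Theorem 11.** *In each of the three movement models, diMAPF can be decided in time $n^{O(w+1)}$, given a topological order of width $w$.*

Every topological order has width at most $b$, so any one of them can be used for the following consequence.

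**Corollary 12.** *In each of the three movement models, diMAPF with $b$ blanks can be decided in time $n^{O(b+1)}$ on all digraphs.*

## 6 DiMAPF on Acyclic Digraphs

We now show that the exponent has to grow with $b$, under standard assumptions. The digraphs in this section are acyclic, so the movement models coincide.

Consider a list of constraints $c_1,\dots,c_\ell$, each a relation on two distinct variables with domain $\{1,\dots,d\}$, where $d\ge2$. A variable is *alive* from its first constraint to its last. Let $\kappa$ be the largest number of variables alive at the same time.

### 6.1 Lanes and Couriers

The construction extends Figure 1. As in Nebel (2020), queues force the order of agents. Obtaining equality from two opposite inequalities is an idea familiar from grid tiling (Marx and Sidiropoulos 2014).

A *lane* is a directed path on $d$ nodes. Every node but the last holds a *lane agent* whose goal is the next node. The one node without a lane agent is the *gap*, and it travels backward along the path.

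For each $t$ and each variable $z$ alive at $t$, create two lanes $L^+_{z,t}$ and $L^-_{z,t}$. Label their nodes $1,\dots,d$ so that the label of the gap rises in $L^+_{z,t}$ and falls in $L^-_{z,t}$.

A *test* consists of a rising lane, a falling lane, and a relation. Round $t$ has the following tests, in this order:

1. an *opening* test $(L^+_{z,t},L^-_{z,t},=)$ for each $z$ alive at $t$;
2. the test $(L^+_{z,t},L^-_{z',t},c_t)$, where $c_t$ constrains $(z,z')$;
3. a *copying* test $(L^+_{z,t},L^-_{z,t-1},=)$ for each $z$ alive at both $t-1$ and $t$;
4. a *closing* test $(L^+_{z,t-1},L^-_{z,t-1},=)$ for each $z$ alive at $t-1$.

A last round $\ell+1$ has only closing tests. Each lane takes part in at most four tests, beginning with its opening test and ending with its closing test.

For each test and each pair $(i,j)$ in its relation, add an arc from node $i$ of its rising lane to node $j$ of its falling lane. Tests on the same two lanes have the same relation. Each test also gets an agent, its *courier*, placed as follows.

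- Each rising lane has a *feeder*, a directed path with one node per test of the lane. The couriers start there, with the earliest test in front. The front node has arcs to all nodes of the lane.
- Each falling lane has a *collector*, an initially empty directed path with one node per test of the lane. It holds the couriers' goals, with the earliest test at the far end. All nodes of the lane have arcs to its first node.

The digraph is acyclic. The *index* of a node is the subscript $t$ of the lane to which it belongs or is attached.

**Lemma 13.** *This instance is solvable if and only if the constraints are satisfiable. In that case, it has a plan in rounds that uses nodes of index $t$ only in rounds $t$ and $t+1$.*

*Proof.* Given a satisfying assignment, proceed in round $t$ as follows. Advance the gaps of index $t$ to the values of their variables. Send the couriers of the round to their goals one by one. Then let the lane agents of index $t-1$ finish.

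Conversely, consider any solution. Lane agents never leave their lanes, since they could not return. Each courier must pass from its feeder through the two lanes of its test into its collector. While it is in a lane, it fills the gap, and nothing can move along that lane. It therefore sees one label in each of its two lanes, and these labels satisfy its relation.

A lane holds one courier at a time. The feeders and collectors thus force the couriers of each lane to visit it in the order of their tests.

Suppose the opening test of $L^+_{z,t}$ and $L^-_{z,t}$ sees the value $i$ and the closing test sees $i'$. The rising lane gives $i\le i'$, and the falling lane gives $i\ge i'$. Hence all visits to these two lanes see the same value. The copying tests make this value independent of $t$, and the tests of the second kind show that all constraints hold. ∎

### 6.2 Reusing Blanks

The instance still has many blanks, but each is needed only for a short time.

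**Lemma 14.** *The constraint problem reduces in polynomial time to diMAPF on an acyclic digraph with at most $13\kappa$ blanks.*

*Proof.* In the instance above, let $\alpha_t$ and $\beta_t$ count the blanks of index at most $t$ in $I$ and in $T$, respectively. Both are 0 for $t\le0$.

Each index has at most $6\kappa$ blanks in $I$. Only the couriers of copying tests change index, so $\alpha_t-\beta_t\le\kappa$. Therefore

$$\alpha_t\le\alpha_{t-2}+12\kappa\le\beta_{t-2}+13\kappa .$$

List the blanks of $I$ as $p_1,p_2,\dots$ and those of $T$ as $p'_1,p'_2,\dots$, both by nondecreasing index. For each $i>13\kappa$, add an arc from $p_i$ to $p'_{i-13\kappa}$ and a *helper* agent with these two nodes as start and goal. At most $13\kappa$ blanks remain.

By the inequality, every new arc lowers the index by at least 2. No old arc raises it, so the digraph stays acyclic. The goal of an old agent is at most one index below its start, so no old agent can use a new arc in a solution. Deleting the helpers from a solution therefore solves the old instance.

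Conversely, take the plan of Lemma 13. At the beginning of round $t$, move the helpers that start at index $t$ to their goals. These goals have index at most $t-2$, so they are blank and no longer needed. ∎

**Theorem 15.** *On acyclic digraphs, diMAPF parameterized by the number $b$ of blanks is $W[t]$-hard for every $t$. Unless ETH fails, it cannot be decided in time $f(b)\,n^{o(b)}$ for any computable function $f$.*

*Proof.* Finding a clique of size $k$ is a constraint problem with $\kappa\le k$. Under ETH, it has no algorithm with running time $f(k)\,n^{o(k)}$ (Chen et al. 2006).

In Chained Multicolored Clique, a graph is divided into levels, and its vertices have $k$ colors. One vertex of each color must be chosen in each level, so that the vertices chosen in any two consecutive levels form a clique. This problem is XNLP-complete and hence $W[t]$-hard for every $t$ (Bodlaender et al. 2021). Taking one variable per level and color, and listing the constraints level by level, gives $\kappa\le2k$.

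Both claims now follow from Lemma 14. ∎

## 7 Conclusion and Outlook

For every fixed number of blanks, solvability of diMAPF is polynomial on all digraphs, with or without rotations. Under ETH, the best exponent is linear in that number. Since $w\le b$, the same is true for the width.

The lower bound uses only acyclic digraphs. So, measured by the exponent, strongly connected components add at most a constant factor to the difficulty, although they can have factorially many states.

Two questions remain. First, the reduction uses nodes of large degree and crossing arcs, and it would be interesting to know whether the problem is fixed-parameter tractable in $b$ on directed grids. Second, Theorem 11 takes the topological order as given. We do not know whether an order of minimum width can be found within the same time bound.
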